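# Successive Approximations and Stationary Strategies in Convergent Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Preliminaries

This paper compares two speeds of convergence under the total return criterion: that of successive approximations to the optimal return, and that of successive approximations to the return of a single stationary strategy.

We use the model of van Hee, Hordijk and van der Wal [3]. The state space $E$ is countable and the action space $A$ is arbitrary. The transition probabilities satisfy $\sum_j p(j|i,a)\le 1$, and with the missing probability the process is killed. The lifetime $T$ is the number of epochs spent in $E$.

A decision rule $f:E\to A$ determines a transition matrix $P$ and a reward vector $r_P$. The set of these matrices is $\mathcal P$. A Markov strategy is a sequence $R=(P_0,P_1,\ldots)$, and it is stationary if it always uses the same rule. We write $v(P)$ for the total return of $(P,P,\ldots)$ and $v$ for the value function. Inequalities, suprema and limits of functions are pointwise.

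Throughout, $\ell$ is a Liapunov function of order 1, that is, a finite nonnegative function with
$$\ell\ge |r_P|+P\ell\qquad\text{for all }P\in\mathcal P. \tag{1.1}$$
Such a function exists precisely when the model is convergent in the sense of [3]. Define
$$Ug:=\sup_P\,(r_P+Pg),\qquad \hat Ug:=\sup_P Pg,$$
and
$$u_n:=\hat U^n\ell,\qquad \sigma_n:=\sup_P P^n\ell . \tag{1.2}$$
Both sequences are nonincreasing, and $\sigma_n\le u_n$.

These functions measure the errors of the two procedures. Suppose we start from a scrap function $s$ whose error is at most $\ell$, as is the case for $s=0$. If we evaluate $P$ by iterating $g\mapsto r_P+Pg$, the error after $n$ steps is $P^n(s-v(P))$. So $\sigma_n$ is the worst error in the evaluation of a stationary strategy. If we optimize, then $v=Uv$ and $|Ug-Ug'|\le \hat U|g-g'|$ give
$$|U^ns-v|\le u_n . \tag{1.3}$$
This bound is attained. If $u_n\to0$ and
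$$r_P=P\ell-\ell, \tag{1.4}$$
then $v=v(P)=-\ell$, and for $s=0$ the two errors are exactly $u_n$ and $P^n\ell$.

**Example.** Let $E=A=\{1,2\}$ and $\ell\equiv1$. Let $p(1|1,1)=\frac12$, $p(2|1,2)=1$, and let all other transition probabilities be zero. Then $\sigma_n(1)=2^{-n}$ and $u_n(1)=2^{1-n}$ for $n\ge2$.

So a strategy that watches the clock can slow down convergence. We ask by how much. For a fixed initial state $i$ define the iteration counts
$$N(\varepsilon):=\inf\{n\mid u_n(i)\le\varepsilon\ell(i)\},\qquad S(\varepsilon):=\inf\{n\mid \sigma_n(i)\le\varepsilon\ell(i)\}.$$
*How many more iterations can optimization need than evaluation?*

The answer is a factor of order $\log\log(1/\varepsilon)$. In every model and every state,
$$N(2\varepsilon)\le\bigl(2\log_2\log_2\varepsilon^{-1}+10\bigr)\,S(\varepsilon),\qquad 0<\varepsilon\le\tfrac14 . \tag{1.5}$$
Conversely, there is a constant $c$ such that for every small $\varepsilon$ some finite model with two actions has
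$$N(2\varepsilon)\ge\bigl(\log_{10}\log_{10}\varepsilon^{-1}-c\bigr)\,S(\varepsilon). \tag{1.6}$$

The question comes from remark 4.4 of [3], which goes back to lemma 5.7 of Hordijk [5]. It states that $u_n\to0$ if $\mathcal P$ is compact, $P\ell$ is continuous in $P$, and $P^n\ell\to0$ for every $P$. No rate is given. Veinott [9] showed that in a finite model all strategies are transient if the stationary ones are. Van Hee and Wessels [4] characterized the countable models that are contracting with respect to a bounding function. By the results of Blackwell [1] and Ornstein [8], the supremum of $\mathbb E T$ may be taken over stationary strategies. More recently Li, Wang and Yang [7] and Zhang, Ji and Du [10] compared stationary and arbitrary strategies over a finite horizon, for visits to given states in finite models.

The usual tool for such comparisons is discounting. For $\ell\equiv1$ the quantity $\mathbb E(1-\beta^T)$ is a discounted return, so stationary strategies nearly maximize it. This gives $(1-\beta^m)u_m\le\sigma_n+1-\beta^n$, and hence $N(2\varepsilon)=O(S(\varepsilon)/\varepsilon)$. We know of no better earlier bound that is independent of the model, and of no earlier example in which $N(2\varepsilon)/S(\varepsilon)$ is unbounded.

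Inequality 1.5 is proved in section 2. In section 3 we show that polynomial rates pass from $\sigma_n$ to $u_n$ with only a constant factor, and we obtain Liapunov functions of higher order from stationary strategies. Section 4 contains the construction for 1.6. In section 5 we show that moments of the lifetime behave differently from its tails: a moment of order greater than one may be bounded over the stationary strategies and infinite for a Markov strategy.

## 2. Stationary Strategies and Successive Approximations

The results of this section rest on one lemma, in which each state chooses its own horizon. Taking a maximum of geometrically weighted iterates is a standard device in nonlinear Perron–Frobenius theory (cf. [2]). Here it is used without any bound that is uniform in the state.

**Lemma 2.1.** Let $g$ be a finite nonnegative function with $\hat Ug\le g$. Let $m\ge1$ and $1\le\lambda<\mu$. Then there is a $P\in\mathcal P$ such that
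$$\hat U^mg\le \mu^n\lambda^{-m}g+\mu^nP^ng\qquad\text{for all }n\ge0 .$$

**Proof.** Put $g_j:=\hat U^jg$ and $h:=\max_{0\le j\le m}\lambda^jg_j$. Since $0\le g_j\le g$,
$$\lambda^mg_m\le h\le\lambda^mg . \tag{2.1}$$
If $h(i)>g(i)$, the maximum in state $i$ is attained at some $j\ge1$ with $g_j(i)>0$. Choose row $i$ of $P$ such that $Pg_{j-1}(i)\ge(\lambda/\mu)g_j(i)$. Then
$$h(i)=\lambda^jg_j(i)\le\mu\lambda^{j-1}Pg_{j-1}(i)\le\mu Ph(i).$$
Choose the other rows arbitrarily. We obtain
$$h\le\max(g,\mu Ph). \tag{2.2}$$

We claim that $h\le\mu^n(g+P^nh)$. This is clear for $n=0$. If it holds for $n$, then $Pg\le g$ gives $\mu Ph\le\mu^{n+1}(g+P^{n+1}h)$. The right-hand side is also at least $g$, so 2.2 gives the claim for $n+1$. The claim and 2.1 prove the lemma. $\square$

**Theorem 2.2.** For integers $m\ge0$ and $n,q,k\ge1$, and real $\theta\ge1$:

(i) $u_{m+(q+1)n}\le\theta^{-q}u_m+\theta\sigma_n$;

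(ii) $u_{m+2n}\le2\sqrt{u_m\sigma_n}$;

(iii) $u_{2kn}\le4\,\ell^{\delta}\sigma_n^{1-\delta}$, where $\delta=2^{-k}$.

**Proof.** (i) Apply lemma 2.1 with $g=u_m$, horizon $(q+1)n$ and $\lambda=\theta^{1/n}$. Use $P^nu_m\le P^n\ell\le\sigma_n$, and then let $\mu\downarrow\lambda$.

(ii) Fix a state. If $u_m\le\sigma_n$ there, the statement follows from $u_{m+2n}\le u_m$. Otherwise use (i) with $q=1$, taking $\theta=\sqrt{u_m/\sigma_n}$ if $\sigma_n>0$ and letting $\theta\to\infty$ if $\sigma_n=0$.

(iii) The case $k=1$ follows from (ii) with $m=0$. The induction step follows from (ii) and
$$2\sqrt{4\ell^\delta\sigma_n^{2-\delta}}=4\ell^{\delta/2}\sigma_n^{1-\delta/2}.\qquad\square$$

**Theorem 2.3.** Inequality 1.5 holds in every model and every state.

**Proof.** We may assume that $\ell(i)>0$ and that $n:=S(\varepsilon)$ is finite. Then $n\ge1$. For $k:=\lceil\log_2\log_2\varepsilon^{-1}\rceil$ we have $\varepsilon^{-2^{-k}}\le2$, so theorem 2.2(iii) gives $u_{2kn}(i)\le8\varepsilon\ell(i)$. By theorem 2.2(i) with $q=7$ and $\theta=3/2$,
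$$u_{(2k+8)n}(i)\le\bigl(8(\tfrac23)^7+\tfrac32\bigr)\varepsilon\ell(i)\le2\varepsilon\ell(i).\qquad\square$$

**Remark 2.4.** By taking $\theta$ closer to 1 and $q$ larger in the last step, one may replace $2\varepsilon$ by $K\varepsilon$ for any $K>1$. Only the additive constant 10 changes.

In the same way, theorem 2.2(i) shows that $\lim u_n=\lim\sigma_n$. Hence, by lemma 2.2 and theorem 2.4 of [3], a model with $\sigma_n\to0$ is strongly convergent.

## 3. Rates of Convergence and Liapunov Functions

Theorem 2.3 uses $\sigma_n$ for one value of $n$. If a regular bound is known for all $n$, the factor $\log\log$ disappears.

**Theorem 3.1.** Let $a_1,a_2,\ldots$ be a nondecreasing sequence of positive numbers with $a_{3n}\le Ca_n$ for all $n$. Then
$$\sup_{n\ge1}a_nu_n\le4C^3\sup_{n\ge1}a_n\sigma_n .$$

**Proof.** Fix a state in which $b:=\sup_n a_n\sigma_n$ is finite, and put $x_j:=a_{3^j}u_{3^j}$. Since $u_1=\sigma_1$ we have $x_0\le b$. Theorem 2.2(ii) with $m=n=3^j$ gives $x_{j+1}\le2C\sqrt{x_jb}$. As $C\ge1$, induction yields $x_j\le4C^2b$ for all $j$. Finally, $a_nu_n\le Cx_j$ for $3^j\le n<3^{j+1}$. $\square$

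**Corollary 3.2.** Fix $i\in E$ and positive numbers $b,c,\kappa$.

(i) If $\sigma_n(i)\le bn^{-\kappa}$ for all $n\ge1$, then $u_n(i)\le4b\,(n/27)^{-\kappa}$.

(ii) If $\sigma_n(i)\le b\exp(-cn^\kappa)$ for all $n\ge1$, then $u_n(i)\le4b\exp(-c(n/27)^\kappa)$.

**Proof.** For (i) take $a_n=n^\kappa$ and $C=3^\kappa$. For (ii) note that $cx^\kappa$ is an increasing convex function of $\log x$. So on $(0,\infty)$ the function $\exp(-cx^\kappa)$ is an infimum of functions $b'x^{-\kappa'}$ with $b',\kappa'>0$. Apply (i) to each of them. $\square$

By 1.3 these are error bounds for successive approximations, and their hypotheses concern homogeneous Markov chains only.

Following [3], finite nonnegative functions $\ell_1=\ell,\ell_2,\ldots,\ell_k$ are Liapunov functions of orders $1,\ldots,k$ if $\ell_j\ge\ell_{j-1}+P\ell_j$ for all $P$ and $2\le j\le k$.

**Theorem 3.3.** Let $\kappa>0$. If $\sigma_n(i)=O(n^{-\kappa})$ for each $i\in E$, then Liapunov functions of all orders $k<\kappa+1$ exist.

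**Proof.** We construct $\ell_k$ inductively, with $\hat U^n\ell_k(i)=O(n^{k-1-\kappa})$ for each $i$. For $k=1$ this is corollary 3.2.

Let $\ell_k$ be given, with $k<\kappa$. Put $g_0:=0$ and $g_{t+1}:=\ell_k+\hat Ug_t$. These functions increase to a limit $\ell_{k+1}$. On nonnegative functions $\hat U$ is monotone and subadditive, and it commutes with increasing limits. Therefore $\ell_{k+1}=\ell_k+\hat U\ell_{k+1}$, and
$$\hat U^ng_{t+1}\le\hat U^n\ell_k+\hat U^{n+1}g_t .$$
Iterating this inequality and letting $t\to\infty$ gives
$$\hat U^n\ell_{k+1}\le\sum_{m\ge n}\hat U^m\ell_k .$$
In each state the sum is finite for $n=0$ and is $O(n^{k-\kappa})$. $\square$

## 4. Models in which the Factor log log is Needed

In this section and the next, $\ell\equiv1$ and the rewards are given by 1.4. Then $\sigma_n$ is the supremum of $\mathbb P(T>n)$ over the stationary strategies. By backward induction, $u_n$ is the supremum of $\mathbb P(T>n)$ over all strategies, including those that depend on the history.

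A *network* is a finite model with two actions and a given initial state, the *entrance*, in which no state can be visited twice. A transition leads to a state, leads to the *exit*, or kills the process. The exit is not a state. When a network is used as part of a larger one, we specify where its exit leads. If no actions are mentioned for a state, both have the same effect.

Some states may be *marked*, and $M$ denotes the number of marked states visited. In a network a randomized stationary strategy is a mixture of nonrandomized ones. So all upper bounds below hold for randomized stationary strategies too.

We first build networks $F_0,F_1,\ldots$ without marks, in which certain states are called *sites*. The network $F_0$ is a single site, which leads to the exit. The network $F_{J+1}$ consists of an entrance, a decision state $x$, and two disjoint copies $F'$ and $F''$ of $F_J$:

- The entrance leads to $F'$ with probability $\frac13$ and to $x$ with probability $\frac23$. The exit of $F'$ leads to $x$.
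- In $x$ the action *leave* leads to the exit. The action *stay* leads to $F''$ with probability $\frac14$ and kills the process otherwise.
- The exit of $F''$ is the exit of $F_{J+1}$.

A recursive layout of this kind was used by Kiefer, Mayr, Shirmohammadi and Totzke [6] to show that Markov strategies do not suffice for Büchi objectives. Let $V$ be the number of sites visited in $F_J$.

**Lemma 4.1.**

(i) $V\le2^J$. From any site, always choosing *leave* leads to the exit with probability 1, without visiting another site.

(ii) The maximum $W_J$ of $\mathbb EV$ over the stationary strategies is at least $2^{-J}$.

(iii) Every stationary strategy has $\mathbb E[V;\text{ exit is reached}]\le3^{-J}$.

**Proof.** We use induction. The case $J=0$ and the induction step for (i) are immediate.

For (ii), choose *stay* in $x$ and use a maximizing strategy in both copies. The state $x$ is reached with probability at least $\frac23$, so
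$$W_{J+1}\ge(\tfrac13+\tfrac23\cdot\tfrac14)W_J=\tfrac12W_J .$$

For (iii), if *leave* is chosen in $x$, the expectation is at most $\frac13\,3^{-J}$. If *stay* is chosen, the sites of $F'$ contribute at most $\frac13\cdot\frac14\,3^{-J}$ and those of $F''$ at most $\frac14\,3^{-J}$. The sum is again $3^{-J-1}$. $\square$

Next we build networks in which a suitable strategy is more likely to collect $m$ marks than any stationary strategy is to collect two.

**Lemma 4.2.** Let $J\ge20$ be an integer and put $J_m:=10^{m-1}J$. There are networks $G_1,G_2,\ldots$ with the following property. In $G_m$, let $g_m$ be the maximum of $\mathbb P(M\ge m,\text{ exit is reached})$ over all strategies, and let $d_m$ be the maximum of $\mathbb P(M\ge2)$ over the stationary strategies. Then
$$g_m\ge\tfrac12(\tfrac45)^{J_m},\qquad d_m\le8(\tfrac56)^Jg_m .$$

**Proof.** Let $G_1$ be one marked state leading to the exit, so that $g_1=1$ and $d_1=0$. Given $G_m$, write
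$$F:=F_{J_m},\qquad W:=W_{J_m},\qquad\rho:=3^{-J_m},\qquad\eta_m:=(\tfrac23)^{J_m}.$$
Give each site of $F$ its own copy of $G_m$. From a site the process enters this copy with probability $\rho$, and otherwise goes directly to the former successor of the site. The exit of the copy leads to that same successor. Finally, let the exit of $F$ lead to one new marked state, and let this state lead to the exit. This defines $G_{m+1}$. Note that $\rho V\le\eta_m$.

Consider the following strategy. Use a stationary strategy attaining $W$ until a copy of $G_m$ is entered. The probability that this ever happens is
$$\mathbb E[1-(1-\rho)^V]\ge\mathbb E[\rho V(1-\rho V)]\ge\rho W(1-\eta_m).$$
In the copy use a strategy attaining $g_m$, and afterwards always choose *leave*. By lemma 4.1(i),
$$g_{m+1}\ge\rho W(1-\eta_m)g_m. \tag{4.1}$$

Now fix a stationary strategy. Its process can be generated from independent ingredients: a path through $F$, a coin with success probability $\rho$ for each site, and a path through each copy of $G_m$. The process follows the path through $F$, with a detour at each successful coin, unless it is killed during a detour. If $M\ge2$, one of three events occurs.

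- Two marks are visited in the same copy. This has probability at most $\rho Wd_m$.
- Two different copies are entered. This has probability at most $\rho^2\,\mathbb EV^2\le\rho W\eta_m$.
- A copy is entered and the exit of $F$ is reached. By lemma 4.1(iii) and (ii), this has probability at most $\rho\,3^{-J_m}\le\rho W\eta_m$.

Hence
$$d_{m+1}\le\rho W(d_m+2\eta_m). \tag{4.2}$$

To solve the recursions, put $\pi_m:=\prod_{l<m}3^{-J_l}W_{J_l}$. Since $\sum_{l<m}J_l\le J_m/9$ and $6<(5/4)^9$,
$$\pi_m\ge6^{-J_m/9}\ge(\tfrac45)^{J_m}.$$
From 4.1 and $\sum_l\eta_l\le\frac12$ we get $g_m\ge\pi_m/2$. From 4.2 we get
$$\frac{d_m}{\pi_m}\le2\sum_{l<m}\frac{\eta_l}{\pi_l}\le2\sum_{l\ge1}(\tfrac56)^{J_l}\le4(\tfrac56)^J .$$
Both assertions follow. $\square$

It remains to turn marks into time. Take a network with $H$ states, kill the process at the exit, and insert a deterministic chain of $D-1$ new states before each marked state. We call this *stretching* by $D$. In the stretched model
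$$DM\le T\le DM+H. \tag{4.3}$$
If $D>kH$ and $n:=D+H$, it follows that
$$M\le1\ \Rightarrow\ T\le n,\qquad M\ge k+1\ \Rightarrow\ T>kn. \tag{4.4}$$

**Theorem 4.3.** For each $K\ge1$ there is a constant $c$ with the following properties.

(i) For every sufficiently small $\varepsilon$ there is a finite model with two actions, and a state, for which
$$N(K\varepsilon)\ge(\log_{10}\log_{10}\varepsilon^{-1}-c)\,S(\varepsilon),\qquad 1\le S(\varepsilon)<\infty .$$

(ii) There is one strongly convergent model with two actions, and a state, for which these inequalities hold along a sequence $\varepsilon_j\downarrow0$.

**Proof.** (i) Fix $J\ge20$ with $8(5/6)^J\le1/(4K)$. Let $k$ be the largest integer with $\frac12(4/5)^{10^kJ}\ge\sqrt\varepsilon$. For small $\varepsilon$ we have $k\ge1$ and $k\ge\log_{10}\log_{10}\varepsilon^{-1}-c$, where $c$ depends only on $J$.

Add to $G_{k+1}$ a new initial state 0, which leads to the old entrance with probability
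$$\alpha:=2K\varepsilon/g_{k+1}\le2K\sqrt\varepsilon$$
and kills the process otherwise. Stretch this network by any $D>kH$. Lemma 4.2 and 4.4 give
$$\sigma_n(0)\le\alpha d_{k+1}\le\varepsilon/2,\qquad u_{kn}(0)\ge\alpha g_{k+1}=2K\varepsilon .$$
So $1\le S(\varepsilon)\le n$ and $N(K\varepsilon)>kn$.

(ii) Choose $\varepsilon_j\downarrow0$ so fast that the corresponding probabilities satisfy $\sum_j\alpha_j\le1$ and $\sum_{l>j}\alpha_l\le\varepsilon_j/2$. Let a common initial state 0 lead to the $j$-th stretched network with probability $\alpha_j$. Choose $D_j$ so large that $n_j$ also exceeds every lifetime that is possible through the first $j-1$ networks.

Then $\sigma_{n_j}(0)\le\varepsilon_j$ and $u_{k_jn_j}(0)\ge2K\varepsilon_j$. From every other state the lifetime is bounded. Hence $\sigma_n\to0$, and the model is strongly convergent by remark 2.4. $\square$

The same networks show that the exponent in theorem 2.2(iii) has the right form. Let $\delta_k$ be the infimum of those $\delta\in[0,1)$ for which there is a constant $C$ such that $u_{kn}\le C\ell^\delta\sigma_n^{1-\delta}$ in all models and for all $n\ge1$.

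**Theorem 4.4.** For $k\ge2$ we have $10^{-k-1}\le\delta_k\le2^{-\lfloor k/2\rfloor}$.

**Proof.** The upper bound follows from theorem 2.2(iii). Suppose the inequality holds for $\delta$ and $C$. Apply it to $G_{k+1}$, stretched as in 4.4. This gives $g_{k+1}\le Cd_{k+1}^{1-\delta}$, and so, by lemma 4.2,
$$\tfrac12(\tfrac45)^{10^kJ\delta}\le g_{k+1}^{\delta}\le8C(\tfrac56)^{J(1-\delta)} .$$
Letting $J\to\infty$ we find $10^k\delta\log\frac54\ge(1-\delta)\log\frac65$, which implies $\delta\ge10^{-k-1}$. $\square$

In particular, there are no constants $k$ and $C$ such that $u_{kn}\le C\sigma_n$ in all models. We have not determined the best constant in front of $\log\log\varepsilon^{-1}$ in 1.5.

## 5. Moments of the Lifetime

In sections 2 and 6 of [3], strong convergence is derived from moments of $T$ that are bounded over all strategies. For the first moment it suffices to check stationary strategies [1, 8]. For higher moments such a check gives the corresponding tail bound, but it need not give the moment itself.

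**Theorem 5.1.** Let $\kappa>1$.

(i) In every model, for all $i\in E$ and $n\ge1$,
$$\sup_R\mathbb P_{i,R}(T>n)\le4\,(27/n)^\kappa\sup_P\mathbb E_{i,P}T^\kappa .$$

(ii) There is a model with two actions in which $\sup_P\mathbb E_{i,P}T^\kappa<\infty$ for all $i$, while $\mathbb E_{0,R}T^\kappa=\infty$ for some state 0 and some Markov strategy $R$.

**Proof.** Part (i) follows from Markov's inequality and corollary 3.2(i).

For part (ii), let $\Phi(G)$ be the maximum of $\mathbb EM^\kappa$ over all strategies in a network $G$, and let $\Psi(G)$ be the maximum over the stationary ones. We first show that
$$\gamma:=\sup\{\Phi(G)/\Psi(G)\mid\Psi(G)>0\}$$
is infinite. Suppose it is finite. Put $c:=\sum_{t\ge1}2^{1-t}t^\kappa$ and choose an integer $L$ with $L^{\kappa}>\gamma cL$.

Consider an auxiliary stopping problem on $\{0,\ldots,L\}$. The process starts in $j$ with probability $w_j:=2^{j-L-1}$ and is killed with the remaining probability. In $j<L$ one may stop, or pass through one marked state to $j+1$. In $L$ one must stop. Stopping in $j$ after $t$ marks pays $t^\kappa+b_j$, where $b_j:=c(L-j)$.

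Stopping at once yields $b:=\sum_jw_jb_j>0$, and no stationary strategy yields more. Indeed, suppose that it stops in $j$ and continues on the maximal run $j-q,\ldots,j-1$, where $q\ge1$. Compared with stopping at once, the starting points in this run gain
$$\sum_{t=1}^qw_{j-t}(t^\kappa-ct)\le w_{j-1}\Bigl(\sum_{t=1}^q2^{1-t}t^\kappa-c\Bigr)\le0 .$$

Now take any network $G$ with $\Psi(G)>0$, and put $\beta:=\Phi(G)/\Psi(G)$. For large $D$ we turn the stopping problem into a network $G^D$. On stopping in $j$, the process enters with probability $b_j/(D^\kappa\Psi(G))$ a copy of $G$ in which each mark is replaced by $D$ consecutive marks. Otherwise it is killed.

Suppose the process stops in $j$ after $t$ marks, and a strategy $\pi$ for $G$ is used in the copy. As $D\to\infty$, the conditional $\kappa$-th moment of the total number of marks tends to
$$t^\kappa+b_j\,\mathbb E_\pi M^\kappa/\Psi(G).$$
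The states with a real choice form a finite set that does not depend on $D$. It follows that $\Psi(G^D)\to b$.

On the other hand, consider the strategy that walks to $L$ if it starts in 0, and otherwise stops at once and attains $\Phi(G)$ in the copy. It shows that
$$\liminf_{D\to\infty}\Phi(G^D)\ge\beta(b-w_0b_0)+w_0L^\kappa .$$
Hence $\gamma b\ge\beta b+w_0(L^\kappa-\beta cL)$. Letting $\beta\to\gamma$ contradicts the choice of $L$. So $\gamma=\infty$.

By 4.3, stretching now gives finite models $\Gamma_1,\Gamma_2,\ldots$ with the following property. If $\psi_j\ge1$ is the maximum of $\mathbb ET^\kappa$ over the stationary strategies in $\Gamma_j$, then some strategy has $\mathbb ET^\kappa\ge4^j\psi_j$. This strategy may be taken to be Markov, because
$$\mathbb ET^\kappa=\sum_{n\ge0}\bigl((n+1)^\kappa-n^\kappa\bigr)\mathbb P(T>n)$$
is the return in a finite horizon problem with time-dependent rewards.

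Take disjoint copies of these models. Add a state 0 that leads to $\Gamma_j$ with probability $2^{-j}/\psi_j$ and kills the process otherwise. Since $(1+T)^\kappa\le2^\kappa T^\kappa$ for $T\ge1$, every stationary strategy has $\mathbb E_0T^\kappa\le1+2^\kappa$. From all other states the lifetime is bounded.

The Markov strategies of the $\Gamma_j$, shifted by one epoch, combine into one Markov strategy $R$, and
$$\mathbb E_{0,R}T^\kappa\ge\sum_j2^j=\infty .\qquad\square$$

## References

[1] Blackwell, D., Positive dynamic programming. Proc. Fifth Berkeley Symp. Math. Statist. Probab., vol. 1 (1967), 415–418.

[2] Gaubert, S. and J. Gunawardena, The Perron–Frobenius theorem for homogeneous, monotone functions. Trans. Amer. Math. Soc. 356 (2004), 4931–4950.

[3] van Hee, K.M., A. Hordijk and J. van der Wal, Successive approximations for convergent dynamic programming. Eindhoven, April 1977.

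[4] van Hee, K.M. and J. Wessels, Markov decision processes and strongly excessive functions. Stochastic Process. Appl. 8 (1978), 59–76.

[5] Hordijk, A., Dynamic Programming and Markov Potential Theory. Mathematical Centre Tracts 51, Amsterdam, 1974.

[6] Kiefer, S., R. Mayr, M. Shirmohammadi and P. Totzke, Büchi objectives in countable MDPs. Proc. ICALP 2019.

[7] Li, Y., R. Wang and L.F. Yang, Settling the horizon-dependence of sample complexity in reinforcement learning. arXiv:2111.00633 (2021).

[8] Ornstein, D., On the existence of stationary optimal strategies. Proc. Amer. Math. Soc. 20 (1969), 563–569.

[9] Veinott, A.F., Discrete dynamic programming with sensitive discount optimality criteria. Ann. Math. Statist. 40 (1969), 1635–1660.

[10] Zhang, Z., X. Ji and S.S. Du, Horizon-free reinforcement learning in polynomial time: the power of stationary policies. Proc. COLT 2022.
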